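# Coupled decompositions under noise: logarithmic regret without strong convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal decomposition asks each subsystem for its marginal price at a given quota. Dual decomposition asks for its demand at a given price. When the replies are noisy, either question alone leaves a worst-case error of order $T^{-1/2}$ after $T$ rounds. We prove that asking both removes this barrier.

Consider $J$ subsystems with convex, non-increasing, Lipschitz costs, each depending on one bounded scalar, tied by any number of known linear constraints. Let the two replies of subsystem $j$ carry additive noise, for instance Gaussian, of scales $\sigma_j$ and $\tau_j$. We give a method whose allocations are always feasible and whose expected cumulative duality gap, in normalized units, is $O(\sum_j\sigma_j\tau_j\log T+J\log\log T)$. It needs no step-size, knowledge of the noise levels, smoothness or strong convexity. For Gaussian noise of fixed levels common to all subsystems and large $T$, the leading term is optimal up to an absolute constant, while any method that reads only one kind of reply accumulates $\Omega(J\sqrt T)$ in the worst case.

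The same method tracks drifting costs. For vector-valued subsystems with $m$ constraints, a second method reaches a final error of $\tilde O(Jm/T)$, given a strictly feasible point and zero-mean, light-tailed noise of known scale. All bounds count rounds of signaling rather than computation.

## 1 Introduction

A separable convex program can be coordinated through quotas or through prices. Morell, López Vicario and Seco-Granados [1] proposed using both in each iteration. Their coupled-decompositions method (CDM) handles one coupling constraint and has no step-size. In their experiments it needs much less signaling than either classical decomposition, and it follows time-varying channels without tuning.

This raises a basic question. Does the interaction of the two domains achieve something that *no* method confined to one domain can achieve? With exact replies and scalar couplings, the room for improvement is small. The demand function and the marginal price function are inverses, so bisection simulates either subproblem from the other.

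The situation changes when the replies are measured or transmitted with noise, as is common in networks [3]. Simulation is then expensive, and each classical decomposition has worst-case error of order $T^{-1/2}$. The usual way to obtain faster rates is to assume curvature. We show that the second subproblem makes this assumption unnecessary.

The reason is geometric. The loss at an operating point is at most the product of its vertical and horizontal distances to the demand curve. Each subproblem measures one of these distances. A loss of $\varepsilon$ therefore produces a signal of size at least $\sqrt\varepsilon$ in one of the two replies, whatever the shape of the curve.

Our contributions are:

- (i) a step-size-free method with logarithmic regret for Lipschitz costs with scalar couplings and arbitrary linear constraints (Theorem 1);
- (ii) lower bounds for Gaussian noise, showing that the leading term is optimal and that both subproblems are indispensable (Theorem 2);
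- (iii) a tracking guarantee for the same method under unknown drift (Theorem 3);
- (iv) a final error of order $1/T$, up to logarithms, for vector couplings with a strictly feasible point and light-tailed noise (Theorem 4).

Section 2 gives the model and reviews earlier work. Section 3 presents the method and its proof, and Section 4 examines optimality and cost. Section 5 treats drifting and vector-valued problems, and Section 6 concludes. Throughout, $c$ denotes positive absolute constants, which may differ between occurrences, and $[a]_+=\max\{a,0\}$.

## 2 Problem formulation and existing solutions

### 2.1 Problem formulation

We consider

$$
P^*=\min_{\mathbf y\in[0,1]^J}\ P(\mathbf y)=\sum_{j=1}^J p_j(y_j)\qquad\text{s.t.}\quad \mathbf A\mathbf y\le \mathbf C. \tag{1}
$$

The controller knows $\mathbf A\in\mathbb R^{m\times J}$ and $\mathbf C$, and the problem is feasible. Each unknown cost $p_j$ is convex, non-increasing and 1-Lipschitz. Any known bounds on the ranges and slopes can be brought to this form by a change of origin and units. In [1], $m=1$ and $p_j(y_j)$ is the optimal value of the $j$th primal subproblem.

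A multiplier $\boldsymbol\mu\ge0$ gives the prices $\boldsymbol\pi=\mathbf A^T\boldsymbol\mu$. Define the local gap

$$
g_j(y,\pi)=p_j(y)+\pi y-\min_{v\in[0,1]}\{p_j(v)+\pi v\}\ \ge 0. \tag{2}
$$

We call its zero set the *demand curve* of subsystem $j$. If $q$ is the dual function of (1), the duality gap of a feasible pair is

$$
G(\mathbf y,\boldsymbol\mu)=P(\mathbf y)-q(\boldsymbol\mu)=\sum_j g_j(y_j,\pi_j)+\boldsymbol\mu^T(\mathbf C-\mathbf A\mathbf y). \tag{3}
$$

In round $t$ the controller chooses a feasible $\mathbf y^t$ and a multiplier $\boldsymbol\mu^t\ge0$. Subsystem $j$ solves two subproblems:

- the *primal subproblem* gives a marginal price $\lambda$ with $g_j(y_j^t,\lambda)=0$;
- the *dual subproblem* gives a demand $v$ with $g_j(v,\pi_j^t)=0$.

Ties are broken arbitrarily. The controller receives $\lambda+\xi$ and $v+\zeta$. We assume that, conditionally on the past and on $\lambda$ and $v$,

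$$
\mathbb E\,\mathrm{sign}(a\pm\xi)\ge\tfrac12\min\{1,a/\sigma_j\},\qquad
\mathbb E\,\mathrm{sign}(a\pm\zeta)\ge\tfrac12\min\{1,a/\tau_j\} \tag{4}
$$

for all $a>0$, where $\sigma_j,\tau_j>0$ are unknown. Centered Gaussian, uniform, Laplace and Cauchy noises with these scale parameters satisfy (4). No independence between replies is required.

The *regret* is $\mathcal R_T=\sum_{t\le T}G(\mathbf y^t,\boldsymbol\mu^t)$. It dominates the excess cost $\sum_t(P(\mathbf y^t)-P^*)$ and also charges for poor prices, so neither query is free.

### 2.2 Primal decomposition

Reading only marginal prices amounts to stochastic gradient optimization. The optimal error for Lipschitz convex costs is of order $T^{-1/2}$ [4,5], and strong convexity gives logarithmic regret [6].

The closest result is due to Fontaine, Mannor and Perchet [7], who study one budget constraint with noisy marginal utilities. Their method adapts to a Łojasiewicz exponent $\beta$. For fixed $J$, its regret is $\tilde O(T^{1-\beta/2})$ if $1\le\beta\le2$, and it is $O(J(\log T)^{\log_2J})$ if $\beta>2$. The constants depend on the Łojasiewicz parameters. General convex costs correspond to $\beta=1$.

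### 2.3 Dual decomposition

Reading only demands gives the price iterations of network utility maximization [2,9]. Their stability under noisy feedback is studied in [3]. These are stochastic gradient methods on the dual function, which lacks curvature when demand is inelastic. The idea that slopes decide whether prices or quantities are the better instrument goes back to Weitzman [10].

### 2.4 Primal–dual techniques

Saddle-point iterations [11] update both sets of variables but read only gradients of the costs, so they receive the same information as primal decomposition. Cross decomposition [12] and the CDM [1] solve both subproblems, but their analyses assume noiseless replies. We know of no earlier result showing that the two noisy replies together improve the worst-case exponent.

We borrow several tools. Choosing an action at which a mixture of bets cancels is the defensive forecasting of Vovk, Takemura and Shafer [13]. Multiplicative updates from noisy signs appear in probabilistic bisection [14], and gradient signs are used for optimization in [15]. Mixing over scales and starting times follows [16,17]. Approximating more coarsely far from the optimum is a form of statistical localization [18].

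## 3 The coupled betting method

The coupled betting method (CBM) solves the same two subproblems per round as the CDM. It replaces the two projections of the CDM by a learned demand curve for each subsystem and a convex master problem. Its only inputs are $\mathbf A$, $\mathbf C$ and the horizon $T\ge4$.

**Theorem 1.** *For every problem (1) and all noises satisfying (4), the CBM produces feasible allocations and*

$$
\mathbb E\,\mathcal R_T\le c\Big(\sum_{j=1}^J\sigma_j\tau_j\,\log T+J\log\log T\Big).
$$

The bound does not involve $m$, $\mathbf A$ or $\mathbf C$. By convexity, the average of the iterates has expected duality gap at most this bound divided by $T$.

### 3.1 Description of the method

We drop the index $j$ when discussing one subsystem. Let $\lambda(u)=-p'(u)\in[0,1]$, a non-increasing function, and put

$$
g^+(y,\pi)=\int_y^1[\lambda(u)-\pi]_+\,du,\qquad g^-(y,\pi)=\int_0^y[\pi-\lambda(u)]_+\,du. \tag{5}
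$$

These are the maxima of $p(y)+\pi y-p(v)-\pi v$ over $v\ge y$ and over $v\le y$, respectively. At most one is positive, and $g=g^++g^-$. On the unit square, $g$ and $g^\pm$ take values in $[0,1]$ and are 1-Lipschitz in each argument.

A *template* is a pair $\varphi=(\varphi^+,\varphi^-)$ of continuous functions $[0,1]^2\to[0,1]$ such that:

- $\varphi^+$ is non-increasing in both arguments and vanishes if $y=1$ or $\pi=1$;
- $\varphi^-$ is non-decreasing in both arguments and vanishes if $y=0$ or $\pi=0$.

The pair $(g^+,g^-)$ is an example. We set $\varphi^\pm=0$ when $\pi\notin[0,1]$. The next result says that polynomially many templates describe all costs, provided that the error may grow away from the optimum.

**Proposition 1.** *For each integer $n\ge1$ there is a family $\mathcal H_n$ of at most $2^{cn}$ templates with the following property. For every cost $p$ as in (1) and every point $(y^*,\pi^*)$ of its demand curve, some $\varphi\in\mathcal H_n$ satisfies, on $[0,1]^2$, both $\varphi^\pm\le g^\pm$ and*

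$$
g(y,\pi)\le\varphi^+(y,\pi)+\varphi^-(y,\pi)+\tfrac12\big[g(y,\pi^*)+g(y^*,\pi)\big]+8\cdot2^{-n}. \tag{6}
$$

*Proof.* The construction is given in the Appendix. □

Let $N=\lceil\log_2T\rceil$. A *bet* $\theta$ of level $n\in\{1,\dots,N\}$ consists of:

- a template $\varphi\in\mathcal H_n$ and a sign $\pm$;
- a scale $k$, which is a power of two in $[2^{-n},2^n]$;
- a threshold $\Delta$, which is a multiple of $2^{-n}$ in $[0,1]$;
- a starting round $s\in\{1,\dots,2^n\}$.

Its stake is zero before round $s$. From round $s$ on, it is

$$
b_\theta^t(y,\pi)=\pm\frac18\min\Big\{1,\sqrt{[\varphi^\pm(y,\pi)-\Delta]_+/k}\Big\}. \tag{7}
$$

For each subsystem the controller keeps one weight per bet. Initially the bets of level $n$ share a total weight $2^{-n}$ equally. Thus the weights sum to at most 1, and $\log(1/w_\theta^1)\le cn$ at level $n$.

#### 3.1.1 Step 1: model curves

The net stake $B^t=\sum_\theta w_\theta^tb_\theta^t$ is continuous on the unit square and non-increasing in both arguments. It satisfies $B^t(y,0)\ge0\ge B^t(y,1)$. Hence

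$$
\bar\lambda^t(y)=\min\{\pi\in[0,1]:B^t(y,\pi)=0\}
$$

is well defined and non-increasing. The model cost $\bar p^t(y)=-\int_0^y\bar\lambda^t(u)\,du$ is therefore convex and 1-Lipschitz.

#### 3.1.2 Step 2: master problem

The controller solves (1) with the model costs, obtaining an allocation $\mathbf y^t$ and an optimal multiplier $\boldsymbol\mu^t$. A multiplier exists because the constraints are affine and feasible and the model costs extend to finite convex functions on $\mathbb R$ ([19], Sec. 28).

#### 3.1.3 Step 3: primal and dual subproblems

Each subsystem receives $y^t$ and $\pi^t$. Only two signs are retained from its replies:

$$
Z^t=\tfrac12\big[\mathrm{sign}(\lambda+\xi-\pi^t)+\mathrm{sign}(v+\zeta-y^t)\big]. \tag{8}
$$

#### 3.1.4 Step 4: weight update

Every weight of the subsystem is updated by

$$
w_\theta^{t+1}=w_\theta^t\big(1+b_\theta^t(y^t,\pi^t)Z^t\big). \tag{9}
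$$

### 3.2 The CBM in algorithmic form

Initialize the weights. For $t=1,\dots,T$:

1. Build each model cost from the zero set of its net stake.
2. Solve the master problem and send $(y_j^t,\pi_j^t)$ to subsystem $j$.
3. Form $Z_j^t$ from the two replies by (8).
4. Update the weights by (9).

### 3.3 Resource–price interpretation

The local gap is the surplus that a subsystem forgoes by holding $y$ at the price $\pi$. A positive bet predicts that the subsystem wants more of the resource, and a negative bet predicts that it wants less. The controller operates only where these bets cancel, so their total weight never changes.

A correct bet gains log-weight, on average, in proportion to the forgone surplus that it predicts. It cannot exceed the total weight, so this surplus must remain small. Each subsystem keeps its own accounts, and the constraints enter the proof through a single inequality.

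### 3.4 Proof of the method

We first quantify the information in the two signs.

**Proposition 2.** *If $g^\pm(y^t,\pi^t)>0$, then*

$$
\pm\,\mathbb E[Z^t\mid\text{past}]\ge\tfrac14\min\Big\{1,\sqrt{g^\pm(y^t,\pi^t)/(\sigma\tau)}\Big\}.
$$

*Proof.* Suppose that $g^+(y,\pi)>0$. By monotonicity, every marginal price $\lambda$ at $y$ exceeds $\pi$, and every demand $v$ at $\pi$ exceeds $y$. Moreover,

$$
g^+(y,\pi)=\int_y^v(\lambda(u)-\pi)\,du\le(\lambda-\pi)(v-y).
$$

So at least one of $(\lambda-\pi)/\sigma$ and $(v-y)/\tau$ is at least $\sqrt{g^+/(\sigma\tau)}$. Now apply (4) to both terms of (8). The other sign is symmetric. □

Next we check that the bets cancel at the chosen point, even if the model curve has jumps.

**Proposition 3.** *If $\pi^t\in[0,1]$, then $B^t(y^t,\pi^t)=0$. Otherwise $g(y^t,\pi^t)=0$ for every cost allowed in (1). In both cases the weights stay positive and their sum is unchanged.*

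*Proof.* Omit $t$. The point $y$ minimizes $\bar p(v)+\pi v$ on $[0,1]$. Thus $\pi\ge\bar\lambda(y+)$ if $y<1$, and $\pi\le\bar\lambda(y-)$ if $y>0$.

It follows that $\pi>1$ forces $y=0$, and $\pi<0$ forces $y=1$. In these cases the gap vanishes by (5), and all stakes are zero.

Let $\pi\in[0,1]$. If $y<1$, monotonicity and continuity give

$$
B(y,\pi)\le B(y,\bar\lambda(y+))=\lim_{u\downarrow y}B(u,\bar\lambda(u))=0.
$$

If $y=1$, then $B(y,\pi)\le0$ because every $\varphi^+$ vanishes. Symmetrically, $B(y,\pi)\ge0$. Finally, (9) changes the total weight by $ZB(y,\pi)=0$, and each factor in (9) is at least $7/8$. □

These two facts limit what a correct bet can predict.

**Proposition 4.** *Let $\theta$ be a bet with scale $k\ge\sigma\tau$ and starting round $s$. Suppose that $[\varphi^\pm-\Delta]_+\le g^\pm$ on the unit square during rounds $s,\dots,s'$. Then*

$$
\mathbb E\sum_{t=s}^{s'}\min\big\{k,[\varphi^\pm(y^t,\pi^t)-\Delta]_+\big\}\le64\,k\log(1/w_\theta^1).
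$$

*Proof.* Write $b_t=b_\theta^t(y^t,\pi^t)$. Proposition 3 gives $w_\theta^{s'+1}\le1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$
\log(1/w_\theta^1)\ge\sum_{t=s}^{s'}\log(1+b_tZ^t)\ge\sum_{t=s}^{s'}(b_tZ^t-b_t^2).
$$

By (7) and Proposition 2, $\mathbb E[b_tZ^t\mid\text{past}]\ge2b_t^2$. Hence $\mathbb E\sum_tb_t^2\le\log(1/w_\theta^1)$, which is the claim. □

*Proof of Theorem 1.* Fix an optimal pair $(\mathbf y^*,\boldsymbol\mu^*)$ and write $G^t=G(\mathbf y^t,\boldsymbol\mu^t)$. By (3), each $(y_j^*,\pi_j^*)$ lies on its demand curve. Strong duality and (3) also give

$$
G^t=G(\mathbf y^t,\boldsymbol\mu^*)+G(\mathbf y^*,\boldsymbol\mu^t)\ge\sum_j\big[g_j(y_j^t,\pi_j^*)+g_j(y_j^*,\pi_j^t)\big].
$$

Complementary slackness in the master problem gives $G^t=\sum_jg_j(y_j^t,\pi_j^t)$. Consequently,

$$
G^t\le2\sum_je_j^t,\qquad e_j^t=g_j(y_j^t,\pi_j^t)-\tfrac12\big[g_j(y_j^t,\pi_j^*)+g_j(y_j^*,\pi_j^t)\big]. \tag{10}
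$$

It remains to bound $\mathbb E\sum_te^t$ for one subsystem. Since $e^t\le1$, we may assume $\sigma\tau\le T$.

Take the level-$n$ template supplied by Proposition 1, and let $\Phi_n^t$ be the value of $\varphi^++\varphi^-$ at $(y^t,\pi^t)$. By (6) and Proposition 3,

$$
e^t\le\Phi_n^t+8\cdot2^{-n}. \tag{11}
$$

Apply Proposition 4 to both signs, with $\Delta=0$ and $s=1$. For every scale $k\ge\sigma\tau$ allowed at level $n$,

$$
\mathbb E\sum_t\min\{k,\Phi_n^t\}\le ckn. \tag{12}
$$

Now let $k$ be the smallest power of two that is at least $\max\{\sigma\tau,1/N\}$. If $k\ge1$, then $\Phi_N^t\le1\le k$, so (11) and (12) give $\mathbb E\sum_te^t\le ckN+8$.

Otherwise $k=2^{-n}$ with $1\le n\le\log_2N$. Use (11) at level $N$ when $\Phi_N^t\le k$, and at level $n$ when $\Phi_N^t>k$. This gives

$$
e^t\le\Phi_n^t+8\min\{k,\Phi_N^t\}+8/T.
$$

Apply (12) with scale 1 to the first term and with scale $k$ to the second. The result is $\mathbb E\sum_te^t\le cn+ckN+8$.

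In both cases $kN\le2\sigma\tau N+2$. Summing over subsystems in (10) proves the theorem. □

## 4 Optimality of the rate and cost of the controller

### 4.1 Lower bounds

For the lower bounds we give a method extra freedom. It may be randomized and may know the noise levels. In each round it may send any quota and any price to each subsystem, and it may choose its feasible allocation $\mathbf y^t$ after seeing the replies. Only the excess cost of that allocation is charged.

**Theorem 2.** *Let $J\ge4$. Let the noises be independent and Gaussian, with standard deviation $\sigma$ for primal replies and $\tau$ for dual replies, and let $T\ge(2+\sigma^2+\tau^2)^2$. There are two distributions over problems (1), both with a single constraint $\sum_jy_j\le C$, such that:*

*(a) Under the first, every method has*

$$
\mathbb E\sum_{t\le T}\big(P(\mathbf y^t)-P^*\big)\ge cJ\sigma\tau\log T,\qquad \mathbb E\big(P(\mathbf y^T)-P^*\big)\ge cJ\sigma\tau/T.
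$$

*(b) Under the second, the expected excess cost in each round $t\le T$ is at least $cJ\sigma/\sqrt T$ for every method that reads only primal replies. It is at least $cJ\tau/\sqrt T$ for every method that reads only dual replies.*

*Proof.* Put $M=\lfloor J/4\rfloor$ and $C=2M$. The first $2M$ costs are drawn independently as described below. The remaining subsystems have $\lambda\equiv1/2$.

At the price $1/2$, the remaining subsystems are indifferent and can absorb whatever capacity the first $2M$ leave. Hence $\mu^*=1/2$ is optimal, and (3) gives

$$
P(\mathbf y)-P^*\ge\sum_{j\le2M}g_j(y_j,\tfrac12)\qquad\text{for all feasible }\mathbf y. \tag{13}
$$

We use the standard two-point argument [20]. Suppose that two problems differ only in subsystem $j$, and that their two losses $g_j(y,1/2)$ sum to at least $L$ for every $y$. If the Kullback–Leibler divergence between the laws of the observations is at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. The two expected losses then sum to at least $L/2$. By the chain rule, a Gaussian reply of variance $s^2$ whose means differ by at most $d$ contributes at most $d^2/(2s^2)$ to the divergence.

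(a) Let $a=\sigma/\tau$. Draw $u$ uniformly from $[0,1]$, and let $\lambda(y)$ be $1/2+a(u-y)$ clipped to $[0,1]$. For $0<\pi<1$, the demand is $u+(1/2-\pi)/a$ clipped to $[0,1]$. We select the demand 1 for $\pi\le0$ and 0 for $\pi\ge1$. The loss is

$$
g(y,\tfrac12)=\int_0^{|y-u|}\min\{ar,\tfrac12\}\,dr.
$$

Fix $t\ge1+\sigma^2+\tau^2$ and put $d=\tau/(2\sqrt t)$, so that $d\le1/2$ and $ad\le1/2$. Replacing $u$ by $u+d$ moves the primal mean by at most $ad$ and the dual mean by at most $d$. The divergence after $t$ rounds is therefore at most $td^2/\tau^2=1/4$.

Every $y$ is at distance at least $d/2$ from $u$ or from $u+d$. So we may take $L=ad^2/8=\sigma\tau/(32t)$. Integrating over $u\in[0,1-d]$ and averaging over the other costs shows that the expected loss of subsystem $j$ in round $t$ is at least $\sigma\tau/(256t)$. Both claims follow from (13).

(b) Give $M$ subsystems the constant marginal price $1/2\pm\varepsilon$, with a uniformly random sign and $\varepsilon=\sigma/(2\sqrt T)$. The two losses are $\varepsilon(1-y)$ and $\varepsilon y$, which sum to $\varepsilon$. The divergence from $T$ primal replies is $1/2$. A method reading only these replies thus loses at least $M\varepsilon/4$ per round in expectation.

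Give the other $M$ subsystems the marginal price 1 on $[0,u)$ and 0 beyond, where $u=1/2\pm\varepsilon'$ with a uniformly random sign and $\varepsilon'=\tau/(2\sqrt T)$. The demand is $u$ for $0<\pi<1$, and is selected as in (a) otherwise. The two losses $|y-u|/2$ sum to at least $\varepsilon'$, and the divergence from $T$ dual replies is at most $1/2$. A method reading only these replies thus loses at least $M\varepsilon'/4$ per round in expectation. □

For fixed Gaussian noise levels, $J\ge4$ and large $T$, Theorems 1 and 2 give the following comparison.

| Replies used | Best worst-case expected regret |
|---|---|
| Primal only | $\Omega(J\sigma\sqrt T)$ |
| Dual only | $\Omega(J\tau\sqrt T)$ |
| Both | $\Theta(J\sigma\tau\log T)$ |

The same distribution defeats both classical decompositions in part (b). The gain therefore cannot be obtained by selecting the better of the two.

### 4.2 A lighter variant

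The CBM stores a number of weights that is polynomial in $T$, but with a large exponent. A much smaller family costs two more logarithmic factors.

Put $\eta=2^{-N}$. A *corner template* is a template with one component equal to zero and the other given by

$$
\varphi^+=\big[\gamma-[y-a]_+-[\pi-b]_+\big]_+\qquad\text{or}\qquad\varphi^-=\big[\gamma-[a-y]_+-[b-\pi]_+\big]_+.
$$

Here $a,b\in[0,1]$ are multiples of $\eta$, and $\gamma\in[\eta,1]$ is a power of two.

**Proposition 5.** *Run the CBM with the corner templates, $\Delta=0$, $s=1$, scales $1,2,4,\dots,2^N$ and equal initial weights summing to 1. It stores $O(T^2\log^2T)$ weights per subsystem. Under the assumptions of Theorem 1,*

$$
\mathbb E\,\mathcal R_T\le c\sum_j(1+\sigma_j\tau_j)\log^3T.
$$

*Proof.* See the Appendix. □

## 5 Applications and extensions

Theorem 1 covers noisy versions of the allocation problems in [1]: water-filling with bounded channel gains, and fair bandwidth allocation with positive minimum rates. In the latter, the single link may be replaced by any network with known routing. We now allow the costs to vary in time, and then allow vector couplings.

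### 5.1 Time-varying costs

Let the costs $p_j^t$ be fixed in advance, each as in Section 2.1, with the constraints unchanged. The replies and the gap of round $t$ refer to the costs of that round. Put

$$
V=\sum_{t<T}\sum_j\|p_j^{t+1}-p_j^t\|_\infty,\qquad S=\sum_j(1+\sigma_j\tau_j).
$$

**Theorem 3.** *Under (4), the unmodified CBM satisfies*

$$
\mathbb E\,\mathcal R_T\le c\big(S\log T+\sqrt{SVT\log T}\big).
$$

With noisy gradients alone, Besbes, Gur and Zeevi [8] show that the optimal order is $V^{1/3}T^{2/3}$ for convex costs and $\sqrt{VT}$ for strongly convex costs. The second reply thus gives the strongly convex order, up to a logarithmic factor, without curvature or knowledge of $V$.

*Proof.* Consider a window of at most $w$ consecutive rounds starting at $s$. Let $\delta_j$ be the maximum of $\|p_j^t-p_j^s\|_\infty$ over the window. By the description following (5), the functions $g_j$ and $g_j^\pm$ stay within $2\delta_j$ of their versions at time $s$.

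Choose level-$N$ templates for the costs at time $s$ and an optimal pair of that problem. Write $\Phi_j^t$ for the value of $\varphi_j^++\varphi_j^-$ in round $t$. Let $\Delta_j$ be $\min\{1,2\delta_j\}$ rounded up to a multiple of $2^{-N}$.

The bets with threshold $\Delta_j$ and starting round $s$ satisfy the hypothesis of Proposition 4 throughout the window, if their scale is the smallest power of two that is at least $\max\{1,\sigma_j\tau_j\}$. Since at most one of $\varphi_j^\pm$ is positive at any point,

$$
\mathbb E\sum_{t\in\text{window}}[\Phi_j^t-\Delta_j]_+\le c(1+\sigma_j\tau_j)\log T.
$$

If that scale is unavailable, then $\sigma_j\tau_j>T$ and this bound is trivial.

Apply (10) and (11) to the costs frozen at time $s$, and then return to the actual costs. This gives

$$
G^t\le2\sum_j\big(\Phi_j^t+8/T\big)+2\sum_j\delta_j\le2\sum_j[\Phi_j^t-\Delta_j]_++6\sum_j\delta_j+18J/T.
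$$

Summing over $\lceil T/w\rceil$ windows yields $\mathbb E\,\mathcal R_T\le c(1+T/w)S\log T+6wV$.

If $V=0$, take $w=T$. If $0<V\le ST\log T$, take $w=\lceil\sqrt{ST\log T/V}\rceil$. For larger $V$, the bound $\mathcal R_T\le JT$ suffices. □

### 5.2 Vector-valued subsystems

Now let $\mathbf y_j$ range over a known compact convex subset $\mathcal Y_j$ of a Euclidean unit ball of any finite dimension. We make the following assumptions.

- Each $p_j$ is convex and 1-Lipschitz.
- The constraints are $\sum_j\mathbf A_j\mathbf y_j\le\mathbf C\in\mathbb R^m$, with operator norms $\|\mathbf A_j\|\le1$.
- A known point $\mathbf y^0\in\prod_j\mathcal Y_j$ has slack at least $\omega\in(0,1]$ in every row.
- A primal reply is a subgradient of norm at most 1, plus noise $\xi$. A dual reply is a minimizer of $p_j(\mathbf v)+\boldsymbol\pi^T\mathbf v$ on $\mathcal Y_j$, plus noise $\zeta$.
- Conditionally on the past and on the noiseless reply, the noises have mean zero, $\mathbb E\exp(\|\xi\|^2/\sigma^2)\le e$ and $\mathbb E\exp(\|\zeta\|^2/\tau^2)\le e$, with $\sigma$ and $\tau$ known.

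In this subsection the queried quotas need not be jointly feasible, and only the final allocation is judged.

**Theorem 4.** *Let $K=\lceil3m\log(12JT/\omega)\rceil$, $T\ge2K$ and $0<\delta<1$. Under the assumptions above, there is a method that uses at most $T$ rounds and returns a feasible $\hat{\mathbf y}$ such that, with probability at least $1-\delta$,*

$$
P(\hat{\mathbf y})-P^*\le\frac JT\Big(1+c(1+\sigma)\tau K\log\frac{3JK}{\delta}\Big).
$$

The instances of Theorem 2 belong to this class, with the noise parameters doubled. So the dependence on $T$ is optimal up to logarithms and again requires both replies.

The key step is that dual replies locate a minimizer within a radius of order $n^{-1/2}$, after which primal replies need only search that small ball. Define $g_j$ as in (2), with the minimum taken over $\mathcal Y_j$.

**Proposition 6.** *For any price vector $\boldsymbol\pi$, integer $n\ge1$ and $\ell\ge1$, a total of $n$ dual and $n$ primal replies suffices to compute $\mathbf x\in\mathcal Y_j$ such that $g_j(\mathbf x,\boldsymbol\pi)\le c(1+\sigma)\tau\ell/n$ with probability at least $1-3e^{-\ell}$.*

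*Proof.* See the Appendix. □

*Proof of Theorem 4.* We combine Proposition 6 with the center-of-gravity method and an accuracy certificate in the sense of [21].

Replace each $C_i$ by $\min\{C_i,J+1\}$. This preserves the feasible set and the slack assumption. The residual $\mathbf r(\mathbf y)=\sum_j\mathbf A_j\mathbf y_j-\mathbf C$ then satisfies $\|\mathbf r\|_\infty\le3J$. Put $\Lambda=2J/\omega$ and $\mathcal M_1=\{\boldsymbol\mu\ge0:\|\boldsymbol\mu\|_1\le\Lambda\}$.

For $i=1,\dots,K$, let $\boldsymbol\mu^i$ be the centroid of $\mathcal M_i$. Apply Proposition 6 to all subsystems in parallel at the prices $\mathbf A_j^T\boldsymbol\mu^i$, with $n=\lfloor T/(2K)\rfloor$ and $\ell=\log(3JK/\delta)$. Call the result $\mathbf y^i$, and put $\mathbf r^i=\mathbf r(\mathbf y^i)$. With probability at least $1-\delta$, for all $i$,

$$
P(\mathbf y^i)+(\boldsymbol\mu^i)^T\mathbf r^i\le q(\boldsymbol\mu^i)+\varepsilon\le P^*+\varepsilon,\qquad\varepsilon=cJ(1+\sigma)\tau\ell/n. \tag{14}
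$$

If $\mathbf r^i=0$, return $\mathbf y^i$. Otherwise set $\mathcal M_{i+1}=\{\boldsymbol\mu\in\mathcal M_i:(\boldsymbol\mu-\boldsymbol\mu^i)^T\mathbf r^i\ge0\}$. By Grünbaum's theorem [22], a cut through the centroid retains a fraction between $1/e$ and $1-1/e$ of the volume.

Suppose that some $\boldsymbol\mu'\in\mathcal M_1$ had $(\boldsymbol\mu'-\boldsymbol\mu^i)^T\mathbf r^i>J/T$ for all $i$. With $\alpha=\omega/(12JT)$, the whole set $\boldsymbol\mu'+\alpha(\mathcal M_1-\boldsymbol\mu')$ would survive every cut. Then $\alpha^m\le(1-1/e)^K$, contrary to the choice of $K$.

By the minimax theorem, there is therefore a probability vector $(a_i)$, computable by linear programming, such that

$$
\sum_ia_i(\boldsymbol\mu-\boldsymbol\mu^i)^T\mathbf r^i\le J/T\qquad\text{for all }\boldsymbol\mu\in\mathcal M_1.
$$

Let $\bar{\mathbf y}=\sum_ia_i\mathbf y^i$ and $\nu=\|[\mathbf r(\bar{\mathbf y})]_+\|_\infty$. Average (14), add the last inequality and maximize over $\boldsymbol\mu$. This gives

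$$
P(\bar{\mathbf y})+\Lambda\nu\le P^*+\varepsilon+J/T.
$$

Finally, $\hat{\mathbf y}=(\omega\bar{\mathbf y}+\nu\mathbf y^0)/(\omega+\nu)$ is feasible. The Lipschitz bound gives $P(\hat{\mathbf y})\le P(\bar{\mathbf y})+2J\nu/\omega=P(\bar{\mathbf y})+\Lambda\nu$. Since $n\ge T/(4K)$, the theorem follows. □

## 6 Conclusions and future work

Under noisy feedback, coupling the primal and dual subproblems changes the attainable order of convergence. For scalar couplings, Lipschitz costs and fixed Gaussian noise, the worst-case regret falls from at least order $\sqrt T$ to order $\log T$, with any number of linear constraints. The product of the two noise levels determines the coefficient of the logarithm up to an absolute constant.

Three limitations remain. First, the controller solves a centralized master problem and stores polynomially many weights, and we have not tested it numerically. Second, for vector couplings we bound the final error only, and we do not know whether the factor $m$ is necessary. Third, both replies must be noisy readings of the same demand curve. The fast rates do not extend by our arguments to costs redrawn at random in every round, because mean demand is in general not the inverse of mean marginal price.

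## Appendix

### Proof of Proposition 1

Put $\eta=2^{-n}$ and $\rho=1.1$. If $g(y^\circ,\pi^\circ)=0$, direct substitution in (2) gives

$$
g(y,\pi)=g(y,\pi^\circ)+g(y^\circ,\pi)+(y-y^\circ)(\pi-\pi^\circ). \tag{15}
$$

So $g$ is determined by one point and two convex functions of one variable. We encode these functions to constant relative accuracy with $O(n)$ bits.

**Encoding a convex function.** Let $E$ be convex and 1-Lipschitz on $[0,1]$, with minimum value $\eta$ attained at $x^\circ$. Call a closed dyadic interval $I$ *rough* if $\max_IE>\rho^2\min_IE$. We claim that there are $O(n)$ rough intervals.

A rough interval has length greater than $(\rho^2-1)\eta$. Only $O(n)$ lengths are therefore possible, and any given point lies in $O(n)$ rough intervals. Discard those containing $x^\circ$. By symmetry, it suffices to count those to its right.

Let $x_0$ be the largest minimizer of $E$. Let $x_1<\dots<x_L$ be the points to its right with $E(x_i)=\eta\rho^i$, so that $L=O(n)$. Put $l_i=x_i-x_{i-1}$. The Lipschitz bound and convexity give

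$$
(\rho-1)\eta\le l_i\le1,\qquad l_{i+1}\le\rho\,l_i.
$$

The sequence $\log l_i$ thus has range $O(n)$ and total upward movement $O(n)$. It follows that

$$
\sum_i\big|\log_2(l_{i+1}/l_i)\big|=O(n). \tag{16}
$$

Each remaining rough interval contains two consecutive points $x_i$. If its midpoint is outside $[x_0,x_L]$, it contains $x_0$ or $x_L$, and there are $O(n)$ such intervals. If its midpoint lies in $[x_{i-1},x_i]$, there are three cases.

- It contains both $x_{i-1}$ and $x_i$. Then its midpoint is one of these points, or it is the smallest dyadic interval containing both. This gives at most three intervals.
- It omits $x_i$. Then it contains $x_{i-2}$ and $x_{i-1}$, and its length lies in $[l_{i-1},2l_i)$.
- It omits $x_{i-1}$. Then it contains $x_i$ and $x_{i+1}$, and its length lies in $[l_{i+1},2l_i)$.

In each of the last two cases there are at most two intervals per dyadic length. Summing over $i$ and using (16) proves the claim.

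Bisect $[0,1]$ recursively until no interval is rough. Label each leaf $I$ by $\lfloor\log_\rho(\min_IE/\eta)\rfloor$, and call the labeled tree the *code* of $E$. The tree has $O(n)$ nodes. Its labels are non-negative integers of size $O(n)$, and from left to right they are first non-increasing and then non-decreasing. Hence there are $2^{O(n)}$ codes. Two functions with the same code are everywhere within a factor $\rho^3<3/2$ of each other.

**Types.** A *marked staircase* is a non-increasing function $\lambda$ that is constant on the cells of the grid of mesh $\eta$ and takes grid values in $[0,1]$, together with a grid point $(y^\circ,\pi^\circ)\in[0,1]^2$ on its demand curve. Its *type* consists of this point and the codes of

$$
E(y)=g(y,\pi^\circ)+\eta,\qquad F(\pi)=g(y^\circ,\pi)+\eta.
$$

There are $2^{O(n)}$ types.

Take two marked staircases of the same type, with gaps $g$ and $\tilde g$, and let $E,F$ belong to the first. By (15), $g\le\tilde g+\frac12(E+F)$. We need the one-sided version

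$$
g^\pm(y,\pi)\le\tilde g^\pm(y,\pi)+\tfrac12\big(E(y)+F(\pi)\big). \tag{17}
$$

By symmetry, consider the sign $+$. The inequality is immediate unless $g^+(y,\pi)>0$ and $\tilde g^-(y,\pi)>0$. Both functions vanish at the mark, so monotonicity then leaves two cases: $y>y^\circ$ with $\pi<\pi^\circ$, or $y<y^\circ$ with $\pi>\pi^\circ$.

In the first case $\tilde g^-(y^\circ,\pi)=0$. Let $y'$ be the largest point of $[y^\circ,y]$ with $\tilde g^-(y',\pi)=0$. To the right of $y'$ we have $\tilde g^->0$ and hence $\tilde g^+=0$. By continuity, $\tilde g(y',\pi)=0$. Therefore

$$
g^+(y,\pi)\le g(y',\pi)\le\tfrac12\big(E(y')+F(\pi)\big)\le\tfrac12\big(E(y)+F(\pi)\big).
$$

The second case is the same with the two coordinates exchanged. This proves (17).

**Templates.** For each type, define

$$
\varphi^\pm=\big[\min\tilde g^\pm-2\eta\big]_+,
$$

where the minimum is over the finitely many marked staircases of that type. Each such pair is a template, and these pairs form $\mathcal H_n$.

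Now let $p$ be arbitrary, with marginal price $\lambda$ and gap $g$, and let $(y^*,\pi^*)$ lie on its demand curve. If $\pi^*>1$ then $y^*=0$, and if $\pi^*<0$ then $y^*=1$. Clipping $\pi^*$ to $[0,1]$ thus keeps the point on the curve and, by (5), does not increase $g(y,\pi^*)$. So assume $\pi^*\in[0,1]$.

On each grid cell $[a,b)$, let $\hat\lambda$ be $\lambda(b-)$ rounded down to the grid. Then $\int_0^1|\lambda-\hat\lambda|\le2\eta$. By (5), the gaps $\hat g$ and $\hat g^\pm$ of this staircase are within $2\eta$ of $g$ and $g^\pm$.

Round both coordinates of $(y^*,\pi^*)$ down to obtain $(y^\circ,\pi^\circ)$. Use the conventions that marginal prices equal 1 at $0-$ and 0 at $1+$. The inequalities $\lambda(y^*+)\le\pi^*\le\lambda(y^*-)$ then imply $\hat\lambda(y^\circ+)\le\pi^\circ\le\hat\lambda(y^\circ-)$. We have thus obtained a marked staircase, and its functions $E,F$ satisfy

$$
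E(y)\le g(y,\pi^*)+4\eta,\qquad F(\pi)\le g(y^*,\pi)+4\eta.
$$

The template of its type satisfies $\varphi^\pm\le[\hat g^\pm-2\eta]_+\le g^\pm$. By (17),

$$
\varphi^\pm\ge\hat g^\pm-\tfrac12(E+F)-2\eta\ge g^\pm-\tfrac12\big[g(y,\pi^*)+g(y^*,\pi)\big]-8\eta.
$$

Since $g=\max\{g^+,g^-\}$, this proves (6). □

### Proof of Proposition 5

The number of weights follows from the definition. Propositions 2–4 and inequality (10) apply unchanged.

Fix a subsystem and clip $\pi^*$ as above. On the unit square write

$$
D=g(y,\pi^*),\quad D'=g(y^*,\pi),\quad X=y-y^*,\quad X'=\pi-\pi^*,\quad \bar e=g-\tfrac12(D+D').
$$

Cut the $y$-axis into $O(N)$ closed intervals on which $X$ does not change sign and both $D+\eta$ and $|X|+\eta$ vary by a factor at most $17/16$. Do the same on the $\pi$-axis. This gives $O(N^2)$ rectangles.

By (15), $g=D+D'+XX'$, and so $|XX'|\le g+D+D'$. Moving from a point to any other point of the same rectangle changes $g$ by at most

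$$
\tfrac1{16}(D+D'+2\eta)+\tfrac3{16}(|XX'|+3\eta)\le\tfrac3{16}g+\tfrac14(D+D')+\eta.
$$

Hence, if $\bar e\ge4\eta$ at a point, the minimum of $g$ on its rectangle is at least $\bar e/2-\eta\ge\bar e/4$.

On such a rectangle, connectedness shows that one of $g^\pm$, say $g^+$, is positive throughout. Let $\gamma$ be the largest power of two not exceeding its minimum there. Let $(a,b)$ be the upper right corner, rounded down to the grid. Then $g^+(a,b)\ge\gamma$. Monotonicity and the Lipschitz bound show that the corresponding $\varphi^+$ is at most $g^+$ on the whole square, so it defines a corner template. It is at least $\gamma-2\eta$ on the rectangle. For $g^-$, use the lower left corner rounded up.

Thus $\bar e\le8\sum\varphi+16\eta$ on the square, where the sum runs over $O(N^2)$ corner templates lying below $g^\pm$. As before, we may assume $\sigma\tau\le T$. By Proposition 4, each template contributes at most $c(1+\sigma\tau)N$ in expectation over all rounds. Inequality (10) completes the proof. □

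### Proof of Proposition 6

We use the following inequality [23]. If $\xi_1,\dots,\xi_n$ are martingale differences in a Euclidean space with $\mathbb E[\exp(\|\xi_i\|^2/s^2)\mid\text{past}]\le e$, then, for $\ell\ge1$,

$$
\Pr\Big\{\Big\|\sum_i\xi_i\Big\|>cs\sqrt{n\ell}\Big\}\le e^{-\ell}. \tag{18}
$$

Average $n$ dual replies at $\boldsymbol\pi$ and project the result onto $\mathcal Y_j$, obtaining $\mathbf x_1$. By convexity, the average $\mathbf v$ of the noiseless replies minimizes $f(\mathbf x)=p_j(\mathbf x)+\boldsymbol\pi^T\mathbf x$. By (18), $\|\mathbf x_1-\mathbf v\|\le r=c\tau\sqrt{\ell/n}$ with probability at least $1-e^{-\ell}$. Condition on any outcome of this phase for which the bound holds.

Next run projected stochastic subgradient steps [5] on the intersection of $\mathcal Y_j$ with the ball of radius $r$ around $\mathbf x_1$. If $\mathbf s_i$ is the primal reply at $\mathbf x_i$, let $\mathbf x_{i+1}$ be the projection of $\mathbf x_i-\alpha(\mathbf s_i+\boldsymbol\pi)$ onto this set, where $\alpha=r/((1+\sigma)\sqrt{n\ell})$.

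Put $d_i=\|\mathbf x_{i+1}-\mathbf x_i\|$. The projection satisfies

$$
2\alpha(\mathbf s_i+\boldsymbol\pi)^T(\mathbf x_{i+1}-\mathbf v)\le\|\mathbf x_i-\mathbf v\|^2-\|\mathbf x_{i+1}-\mathbf v\|^2-d_i^2.
$$

Convexity and the Lipschitz bound give

$$
f(\mathbf x_{i+1})-f(\mathbf v)\le(\mathbf s_i+\boldsymbol\pi)^T(\mathbf x_{i+1}-\mathbf v)+(2+\|\xi_i\|)d_i-\xi_i^T(\mathbf x_i-\mathbf v).
$$

Combine these inequalities, maximize over $d_i$ and sum. For the average $\mathbf x$ of $\mathbf x_2,\dots,\mathbf x_{n+1}$, we obtain

$$
n\,g_j(\mathbf x,\boldsymbol\pi)\le\frac{r^2}{2\alpha}+\frac\alpha2\sum_i(2+\|\xi_i\|)^2-\sum_i\xi_i^T(\mathbf x_i-\mathbf v).
$$

Since $\mathbb E\exp(\sum_i\|\xi_i\|^2/\sigma^2)\le e^n$, Markov's inequality gives $\sum_i\|\xi_i\|^2\le\sigma^2(n+\ell)$ except with probability $e^{-\ell}$. Since $\|\mathbf x_i-\mathbf v\|\le2r$, inequality (18) bounds the last sum in absolute value by $cr\sigma\sqrt{n\ell}$ except with probability $e^{-\ell}$. Outside these events,

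$$
g_j(\mathbf x,\boldsymbol\pi)\le cr(1+\sigma)\sqrt{\ell/n}\le c(1+\sigma)\tau\ell/n.\qquad\square
$$
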